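# The Alternating Scaled Two-Step BFGS Method on Smooth Convex Functions: Convergence and Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scaled two-step BFGS method, alternated with single-step iterations and used with a strong Wolfe line search and the usual angle test. The known convergence theorem requires both a uniformly convex objective and an additional curvature safeguard. For functions with a Lipschitz gradient, we show that either requirement can be removed, but not both. On uniformly convex functions the method converges without the safeguard, for arbitrary real two-step weights and with no fixed lower bound on the scaling factors. On convex functions with a bounded level set, a weaker safeguard gives an $O(1/k)$ rate in function value. Without the safeguard, the method can converge to a nonstationary point of a convex $C^2$ function of two variables with bounded level sets. We also prove Q-superlinear convergence for the Ford–Moghrabi weights on uniformly convex functions, provided that the Hessian is Hölder continuous at the solution and unit steps are tried first.

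**Mathematics Subject Classification.** 90C53, 90C25.

**Keywords.** Multi-step quasi-Newton methods, self-scaling, BFGS method, global convergence, counterexample.

## 1. Introduction

Consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and, where it exists, Hessian $G$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A quasi-Newton method keeps a positive definite matrix $B_k$ and takes the steps

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-B_k^{-1}g_k. \tag{1.1}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Throughout, $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f_{k+1}\le f_k+\sigma_0g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma_1|g_k^Ts_k|, \tag{1.2}$$

where $0<\sigma_0<\frac12<\sigma_1<1$.

The BFGS method updates $B_k$ with the pair $(s_k,y_k)$. Powell [17] proved its convergence on convex functions, and his trace and determinant argument was developed in [5, 6]. Explicit global rates are due to Rodomanov [18] and Jin, Jiang and Mokhtari [13] in the uniformly convex case, and to Ding, Jin, Yang and Zhou [9] in the convex case. Self-scaling, introduced by Oren and Luenberger [16], multiplies $B_k$ by a scalar before the update. Nocedal and Yuan [15] showed that it can interfere with superlinear convergence. Al-Baali [1] and Al-Baali and Khalfan [3] obtained global and superlinear convergence under restrictions on the scalars.

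The two-step methods of Ford and Moghrabi [10, 11] update instead with

$$r_k=s_k-\gamma_ks_{k-1},\qquad w_k=y_k-\gamma_ky_{k-1}. \tag{1.3}$$

The results above do not cover these methods, and the analyses of block and multi-secant methods in [12, 14] concern different updates. The difficulty is cancellation in (1.3). Even for uniformly convex $f$, the ratio $\|w_k\|/\|r_k\|$ can be arbitrarily large or small.

The closest earlier work is that of Biglari, Ebadian and Foroutan [4], who combine (1.3) with a scaling factor of Al-Baali [2]. Their Theorem 3.2 gives convergence for uniformly convex $C^2$ functions. It assumes bounded weights $\gamma_k$, scaling factors bounded below by a constant $\nu_3>0$, and the safeguard

$$\gamma_k(y_{k-1}^Ts_k+y_k^Ts_{k-1})\le0\quad\text{or}\quad r_k^Tw_k>\nu_1, \tag{1.4}$$

where $\nu_1>0$ is fixed. Since $r_k^Tw_k\to0$, this test eventually rejects every pair with a positive cross term. We know of no earlier global convergence theorem for this method that dispenses with such a safeguard or with uniform convexity.

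Our main result, Theorem 3.2, removes each of these two hypotheses in turn.

- Under uniform convexity, the safeguard (1.4), the bound on the weights and the bound $\nu_3$ are all unnecessary.
- Under a safeguard weaker than that of [4], convexity with a Lipschitz gradient and a bounded level set suffices, and the rate is $O(1/k)$.

Theorem 4.1 shows that the two hypotheses cannot be removed together. Thus Powell's theorem for convex functions does not extend to the alternating two-step update, even without scaling.

Section 2 describes the method. Section 3 contains the global and local convergence results, Sect. 4 gives the counterexample, and Sect. 5 concludes.

## 2. The Scaled Two-Step BFGS Method with General Weights

The update is

$$B_{k+1}=\lambda_k\Big(B_k-\frac{B_kr_kr_k^TB_k}{r_k^TB_kr_k}\Big)+\frac{w_kw_k^T}{r_k^Tw_k}. \tag{2.1}$$

Iteration $k$ is called *single-step* if $\gamma_k=0$ and *two-step* otherwise. As in [4, 11], every two-step iteration follows a single-step one and must pass the angle test

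$$r_k^Tw_k>\varepsilon\|r_k\|\|w_k\|. \tag{2.2}$$

Here $\varepsilon\in(0,1)$ is fixed; the value in [4] is $10^{-4}$. We allow any scaling factor with

$$\min(1,1/b_k)\le\lambda_k\le1,\qquad b_k=\frac{r_k^TB_kr_k}{r_k^Tw_k}. \tag{2.3}$$

**Algorithm 2.1.** *Choose $x_0$ and a symmetric positive definite $B_0$. For $k=0,1,\dots$, while $g_k\ne0$:*

1. *Compute $x_{k+1}$ by (1.1) and (1.2).*
2. *If $k=0$ or $\gamma_{k-1}\neq0$, set $\gamma_k=0$. Otherwise take $\gamma_k=0$ or any real $\gamma_k$ for which (2.2) holds.*
3. *Choose $\lambda_k$ satisfying (2.3) and update by (2.1).*

The range (2.3) contains the unscaled method and the factor $\min(1,1/b_k)$ analyzed in [4], with or without truncation at $\nu_3$. It also contains the factor $\min(1,h_k)$ tested numerically in [4], where $h_k=w_k^TB_k^{-1}w_k/r_k^Tw_k$, because $b_kh_k\ge1$.

All $B_k$ are positive definite. Write $\|z\|_k=(z^TB_kz)^{1/2}$. If iteration $k-1$ is single-step, then

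$$B_ks_{k-1}=y_{k-1}. \tag{2.4}$$

In that case the Ford–Moghrabi weight used in [4] is $\gamma_k^F$, where

$$\delta_k=\frac{\|s_k\|_k}{\|s_k+s_{k-1}\|_k-\|s_k\|_k},\qquad 
\gamma_k^F=\frac{\delta_k^2}{1+2\delta_k}=\frac{\|s_k\|_k^2}{s_{k-1}^Ty_{k-1}+2s_k^Ty_{k-1}}, \tag{2.5}$$

provided that the denominators are nonzero. The unit-spaced weight is $\gamma_k=1/3$.

Two optional conditions will be used, with constants $\nu\in(0,1]$ and $\Gamma>0$ independent of $k$:

$$r_k^Tw_k\ge\nu\,(s_k^Ty_k+\gamma_k^2s_{k-1}^Ty_{k-1}), \tag{S}$$

$$\gamma_k^2s_{k-1}^Ty_{k-1}\le\Gamma\,(r_k^TB_kr_k+r_k^Tw_k). \tag{N}$$

Both hold at single-step iterations, and (S) implies (N). Proposition 3.7 shows that the algorithm of [4] satisfies (S), and that the weight $\gamma_k^F$ satisfies (N) automatically.

## 3. Convergence Analysis

We assume that the algorithm does not terminate. Let $\Omega=\{x:f(x)\le f_0\}$ and $\Delta_k=f_k-\inf f$.

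**Assumption 3.1.** (a) *The function $f$ is continuously differentiable and bounded below, $\Omega$ is convex, and for some $M>0$,*
$$\|g(x)-g(x')\|^2\le M\,(g(x)-g(x'))^T(x-x')\qquad(x,x'\in\Omega).$$

(b) *For some $m>0$,*
$$(g(x)-g(x'))^T(x-x')\ge m\|x-x'\|^2\qquad(x,x'\in\Omega).$$

Part (a) implies that $f$ is convex on $\Omega$. It holds for every convex function that is bounded below and has a Lipschitz gradient, and for every convex $C^2$ function with $\Omega$ bounded. The assumptions of [4] imply both (a) and (b). Under (a) and (b) there is a unique minimizer $x^*$, and

$$\tfrac m2\|x_k-x^*\|^2\le\Delta_k\le\tfrac M2\|x_k-x^*\|^2,\qquad 2m\Delta_k\le\|g_k\|^2. \tag{3.1}$$

**Theorem 3.2.** *Let $\{x_k\}$ be generated by Algorithm 2.1 under Assumption 3.1(a).*

(i) *If Assumption 3.1(b) holds, then $x_k\to x^*$.*

(ii) *If Assumption 3.1(b) and* (N) *hold, then*
$$\Delta_k\le q^{\,k-k_0}\Delta_0,\qquad k_0=2n+1+\operatorname{tr}(B_0)/M,$$
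*where $q\in(0,1)$ depends only on $n,m,M,\varepsilon,\Gamma,\sigma_0,\sigma_1$.*

(iii) *Suppose that* (S) *holds; Assumption 3.1(b) is not required. There is a constant $C$, depending only on $n,\nu,\sigma_0,\sigma_1$, such that*
$$\min_{j<k}\|g_j\|^2\le\frac{CM\Delta_0}{k}\quad\text{for}\quad k\ge\max\Big\{1,\frac{\operatorname{tr}B_0}{M},-\frac1n\ln\det\frac{B_0}{M}\Big\}.$$
*If $\Omega$ has finite diameter $R$, then also $\Delta_k\le CMR^2/k$ for these $k$.*

We use the notation

$$d_k=-g_k^Ts_k,\qquad D_k=s_k^Ty_k,\qquad u_k=\frac{d_k}{\|g_k\|^2},\qquad a_k=\|s_k\|_k,$$

$$v_k=|\gamma_k|\sqrt{D_{k-1}},\qquad \rho_k=\sqrt{D_k+v_k^2},\qquad T_k=\frac{\|B_kr_k\|^2}{r_k^TB_kr_k},\qquad W_k=\frac{\|w_k\|^2}{r_k^Tw_k},$$

with $v_0=0$. Conditions (1.2) give

$$(1-\sigma_1)d_k\le D_k\le2d_k,\qquad \Delta_k-\Delta_{k+1}\ge\sigma_0d_k=\sigma_0u_k\|g_k\|^2. \tag{3.2}$$

The task is therefore to bound $\sum u_k$ from below. By (a) and (2.4),

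$$\|y_k\|^2\le MD_k,\qquad \|w_k\|\le\sqrt{2M}\,\rho_k,\qquad |a_k-v_k|\le\|r_k\|_k\le a_k+v_k. \tag{3.3}$$

The bracket in (2.1) is positive semidefinite and $\lambda_k\le1$, so

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-T_k+W_k. \tag{3.4}$$

Since $B_ks_k=-\alpha_kg_k$ and $a_k^2=\alpha_kd_k$, we also have

$$\|B_kr_k\|+\sqrt M\,v_k\ge\|B_ks_k\|=\frac{a_k^2}{\sqrt{u_kd_k}}\ge\sqrt{\frac{1-\sigma_1}{u_k}}\;\frac{a_k^2}{\rho_k}. \tag{3.5}$$

The index $k$ is omitted below when no confusion can arise.

**Lemma 3.3.** *Assume* (a)*, and put $z_k=(\sqrt{T_k}+\sqrt M)\sqrt{u_k/(1-\sigma_1)}$. Then $a_k/\rho_k\le z_k+\sqrt{z_k}$. At a single-step iteration, $b_k\le z_k^2$.*

*Proof.* By (3.3), $\|Br\|\le\sqrt T(a+v)$. As $v\le\rho$, (3.5) gives $(a/\rho)^2\le z(a/\rho+1)$, which implies the first bound. If $v=0$, (3.5) gives $a/\rho\le z$, and $b=a^2/\rho^2$. □

In the next three lemmas both (a) and (b) are assumed. Then

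$$\sqrt{D_k/M}\le\|s_k\|\le\sqrt{D_k/m},\qquad \sqrt{mD_k}\le\|y_k\|\le\sqrt{MD_k}. \tag{3.6}$$

The first lemma says that there is no serious cancellation in (1.3) when $a_k/\rho_k$ is small.

**Lemma 3.4.** *There is $\tau>0$, depending only on $m$ and $M$, such that $a_k\le\tau\rho_k$ implies $\|r_k\|\ge\tau\rho_k$ and $\|w_k\|\ge\tau\rho_k$.*

*Proof.* Put $X=\sqrt{D_k}/\rho$, $V=v/\rho$ and $A=a/\rho$, so that $X^2+V^2=1$. At a two-step iteration, (2.4) gives $|s_k^Ty_{k-1}|\le a\sqrt{D_{k-1}}$. Hence

$$|y_{k-1}^Tr|\ge\sqrt{D_{k-1}}\,(v-a),\qquad s_k^Tw\ge D_k-av.$$

Together with (3.6) and the triangle inequality, these give

$$\frac{\|r\|}{\rho}\ge\max\Big\{\frac{V-A}{\sqrt M},\ \frac X{\sqrt M}-\frac V{\sqrt m}\Big\},\qquad
\frac{\|w\|}{\rho}\ge\max\big\{\sqrt m\,(X^2-AV),\ \sqrt m\,V-\sqrt M\,X\big\}.$$

These bounds also hold when $\gamma_k=0$. If the lemma were false, there would be a sequence of cases with $A\to0$ in which one of the left sides tends to zero. Either pair of bounds would then force $X\to0$ and $V\to0$, which is impossible. □

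**Lemma 3.5.** *There are $\bar u>0$ and $C_0\ge M$, depending only on $m,M,\varepsilon,\sigma_1$, such that*

$$W_k\le\tfrac12T_k+C_0 \tag{3.7}$$

*whenever $u_k\le\bar u$. Under* (N)*, the bound holds for every $k$, with $C_0$ depending also on $\Gamma$.*

*Proof.* At single-step iterations $W\le M$. At two-step iterations, (2.2) and (3.3) give

$$W\le\frac{\|w\|}{\varepsilon\|r\|}\le\frac{\sqrt{2M}\,\rho}{\varepsilon\|r\|}. \tag{3.8}$$

If $a\le\tau\rho$, Lemma 3.4 bounds $W$. Suppose then that $a>\tau\rho$. The Cauchy–Schwarz inequality gives

$$\frac{r^TBr}{\|r\|^2}\le\frac{\|Br\|}{\|r\|}\le T. \tag{3.9}$$

By (3.5), $\|Br\|\ge\big(\tau^2\sqrt{(1-\sigma_1)/u}-\sqrt M\big)\rho$. For sufficiently small $u$ this is at least $2\sqrt{2M}\rho/\varepsilon$. Then (3.8) and (3.9) give $W\le T/2$.

Now assume (N), with no restriction on $u$. From $\tau\rho<a\le\|r\|_k+v$ we obtain $\rho^2\le C'\max(r^TBr,r^Tw)$, where $C'$ depends only on $\tau$ and $\Gamma$. If the maximum is $r^Tw$, then $W\le2MC'$. Otherwise (3.8) and (3.9) give
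$$W\le\sqrt{2MC'T}/\varepsilon\le T/2+MC'/\varepsilon^2.\qquad\square$$

We have no lower bound on $r_k^Tw_k/\|r_k\|^2$, so the classical determinant estimate is unavailable. The following lemma takes its place.

**Lemma 3.6.** *For every $\Theta>0$ there is $\eta>0$, depending only on $\Theta,n,m,M,\varepsilon,\sigma_1$, with the following property. If $T_j\le\Theta$ at $2n+1$ consecutive iterations, then $u_j\ge\eta$ at one of them.*

*Proof.* Suppose not. Then there is a sequence of such windows, possibly from different runs with the same constants, in which $\max u_j\to0$. All limits below are taken along this sequence, and we pass to subsequences freely.

A *block* is a single-step iteration, together with the next iteration if that one is two-step. Each window contains $n$ consecutive blocks. We may assume that their pattern is the same in all windows, and we consider only iterations in these blocks.

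Lemma 3.3 gives $a_j/\rho_j\to0$. By Lemma 3.4, (3.6) and (2.2), the ratios

$$\|r_j\|/\rho_j,\qquad \|w_j\|/\rho_j,\qquad r_j^Tw_j/\rho_j^2 \tag{3.10}$$

are bounded above and away from zero. (At single-step iterations the last ratio is $1$.) Hence $b_j$ is bounded, and $\lambda_j\ge\lambda$ for some $\lambda\in(0,1]$.

By (3.2) and (3.6),

$$\frac{\|y_j\|}{\|g_j\|}\le\sqrt{2Mu_j}\to0,\qquad \frac{|g_j^Ts_j|}{\|g_j\|\|s_j\|}\le\sqrt{\frac{Mu_j}{1-\sigma_1}}\to0.$$

We may therefore assume that all the vectors $g_j/\|g_j\|$ tend to one unit vector $\hat g$. Call a bounded sequence of vectors $\xi$ *tangential* if $\hat g^T\xi\to0$. The sequences $s_j/\rho_j$ and $r_j/\rho_j$ are tangential.

At a single-step iteration, the subtracted matrix in (2.1) is $T_jg_jg_j^T/\|g_j\|^2$. So for tangential $\xi$,

$$\xi^TB_{j+1}\xi=\lambda_j\xi^TB_j\xi+\frac{(y_j^T\xi)^2}{D_j}+o(1). \tag{3.11}$$

At a two-step iteration, (2.4) gives $y_{j-1}^Ts_j=-\alpha_jg_j^Ts_{j-1}$, and therefore

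$$\frac{B_jr_j}{\|r_j\|_j}=-\frac{\alpha_j}{\|r_j\|_j}\,\tilde g+\zeta\,\frac{y_{j-1}}{\sqrt{D_{j-1}}}, \tag{3.12}$$

where

$$\tilde g=g_j-\frac{g_j^Ts_{j-1}}{D_{j-1}}\,y_{j-1},\qquad \zeta=\frac{s_{j-1}^TB_jr_j}{\|s_{j-1}\|_j\|r_j\|_j}\in[-1,1].$$

Since $|g_j^Ts_{j-1}|\le D_{j-1}/(1-\sigma_1)$, the direction of $\tilde g$ tends to $\hat g$. The left side of (3.12) has norm at most $\sqrt\Theta$, and the last term has norm at most $\sqrt M$. The term containing $\tilde g$ is thus bounded. For tangential $\xi$ it follows that

$$\frac{(\xi^TB_jr_j)^2}{r_j^TB_jr_j}\le\frac{(y_{j-1}^T\xi)^2}{D_{j-1}}+o(1). \tag{3.13}$$

In tangential directions, then, a two-step update subtracts asymptotically no more than the preceding update added.

Let $B^{(i)}$ be the matrix at the start of block $i$, and let $r^{(i)},w^{(i)},\rho^{(i)}$ belong to its last iteration. For both kinds of block, (3.11) and (3.13) give

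$$\xi^TB^{(i+1)}\xi\ge\lambda^2\,\xi^TB^{(i)}\xi+\frac{(\xi^Tw^{(i)})^2}{r^{(i)T}w^{(i)}}-o(1). \tag{3.14}$$

Put $\xi_i=r^{(i)}/\rho^{(i)}$. We claim that $\xi_i^TB^{(i)}\xi_i\to0$. For a block $\{j\}$, this quantity is $a_j^2/\rho_j^2$. For a block $\{j-1,j\}$, we have

$$\|\gamma_js_{j-1}\|_{j-1}/\rho_j\le a_{j-1}/\rho_{j-1}\to0.$$

Moreover, (3.11) at $j-1$ with $\xi=s_j/\rho_j$ gives
$$\lambda\|s_j\|_{j-1}^2/\rho_j^2\le a_j^2/\rho_j^2+o(1)\to0.$$
The claim follows by the triangle inequality.

Now apply (3.14) with $\xi=\xi_l$ to blocks $1,\dots,l-1$. The claim forces $\xi_l^Tw^{(i)}/\rho^{(i)}\to0$ for $i<l$. For $i=l$ this product is bounded away from zero, by (3.10). The limiting $n\times n$ matrix of these products is triangular and nonsingular. Hence the limits of $\xi_1,\dots,\xi_n$ are linearly independent. But all of them are orthogonal to $\hat g$, a contradiction. □

*Proof of Theorem 3.2.* We begin with (i) and (ii). Suppose that (3.7) holds for all $j\ge k'$, and put $N=2n+1$ and $\Theta=4C_0N$. By (3.4), the sum of $T_j$ over $J$ successive windows of length $N$, starting at $k'$, is at most $2\operatorname{tr}B_{k'}+2C_0NJ$. So at most $J/2+\operatorname{tr}B_{k'}/(2C_0N)$ of these windows contain some $T_j>\Theta$. Applying Lemma 3.6 to the others, with $J=\lfloor(k-k')/N\rfloor$, we get

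$$\sum_{j=k'}^{k-1}u_j\ge\frac{\eta}{2N}\Big(k-k'-N-\frac{\operatorname{tr}B_{k'}}{M}\Big). \tag{3.15}$$

(i) If $\Delta_k\not\to0$, then $\|g_k\|$ is bounded away from zero by (3.1). Hence $\sum u_k<\infty$ by (3.2). Lemma 3.5 then gives (3.7) for all large $k$, and (3.15) is a contradiction. Thus $\Delta_k\to0$, and $x_k\to x^*$.

(ii) Under (N) we may take $k'=0$. By (3.1) and (3.2), $\Delta_{j+1}\le e^{-2m\sigma_0u_j}\Delta_j$. The assertion follows from (3.15), with $q=e^{-m\sigma_0\eta/N}$.

(iii) Here we adapt the trace and determinant argument of [17]. By (S) and (3.3), $W_j\le2M/\nu$. For the stated $k$, (3.4) gives

$$\operatorname{tr}B_k+\sum_{j<k}T_j\le3Mk/\nu. \tag{3.16}$$

Hence $\det(B_k/M)\le(3k/\nu)^n\le(3/\nu)^{nk}$, while $\det(B_0/M)\ge e^{-nk}$.

Let $\mathcal S$ be the set of single-step indices below $k$; then $|\mathcal S|\ge k/2$. The standard identity $\det B_{j+1}=\lambda_j^{n-1}\det B_j/b_j$ and (2.3) yield

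$$-nk\ln\frac{3e}{\nu}\le\ln\frac{\det B_0}{\det B_k}\le\sum_{j\in\mathcal S}\ln b_j+n\sum_{j<k}\max(0,\ln b_j).$$

By Lemma 3.3, $b_j\le z_j^2$ on $\mathcal S$. For every $j$ it also gives
$$b_j\le\frac{(a_j+v_j)^2}{\nu\rho_j^2}\le\frac{(1+\sqrt{z_j})^4}{\nu}.$$

Let $\bar z$ be the mean of $z_0,\dots,z_{k-1}$. If $\bar z\le1/2$, concavity gives

$$-nk\ln\frac{3e}{\nu}\le2|\mathcal S|\ln(2\bar z)+nk\Big(\ln\frac1\nu+4\sqrt{\bar z}\Big)\le k\ln(2\bar z)+nk\Big(\ln\frac1\nu+3\Big).$$

Thus $2\bar z\ge c_1:=(\nu^2/(3e^4))^n$, a bound that is trivially true if $\bar z>1/2$. By the Cauchy–Schwarz inequality and (3.16),

$$(k\bar z)^2\le\frac{8Mk}{\nu(1-\sigma_1)}\sum_{j<k}u_j.$$

Consequently $\sigma_0\sum_{j<k}u_j\ge k/(CM)$, where $C=32/(\sigma_0(1-\sigma_1)\nu c_1^2)$. Summing (3.2) gives the gradient bound.

If $\Omega$ has diameter $R$, convexity gives $\Delta_j\le R\|g_j\|$. Then (3.2) implies $1/\Delta_{j+1}-1/\Delta_j\ge\sigma_0u_j/R^2$, and summation completes the proof. □

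The next result verifies (S) and (N) for the weights of interest.

**Proposition 3.7.** *Let Assumption 3.1(a) hold.*

(i) *If the weights are bounded and satisfy (1.4), as in [4], then* (S) *holds for some $\nu>0$.*

(ii) *At every iteration with $\gamma_k=\gamma_k^F$, condition* (N) *holds with $\Gamma=16/\sigma_0^2$.*

*Proof.* (i) We have $r_k^Tw_k=\rho_k^2-\gamma_k(y_{k-1}^Ts_k+y_k^Ts_{k-1})$. Hence (1.4) gives $r_k^Tw_k\ge\min(\rho_k^2,\nu_1)$. The sequence $\rho_k$ is bounded, because $D_k\le2\Delta_0/\sigma_0$.

(ii) Put $c=\|s_{k-1}\|_k=\sqrt{D_{k-1}}$ and $t=\|s_k+s_{k-1}\|_k$, so that $\gamma=a^2/(t^2-a^2)$. Expansion gives

$$\|r\|_k^2=\gamma(1+\gamma)c^2=v^2t^2/a^2.$$

It suffices to show that $t\ge\sigma_0a/4$. Since $-g_{k-1}=B_k(s_{k-1}+s_k/\alpha_k)$, convexity and (3.2) give

$$\sigma_0\Big(\frac{c^2}2+\frac{a^2}{\alpha_k}\Big)\le f_{k-1}-f_{k+1}\le-g_{k-1}^T(s_k+s_{k-1})\le\Big(c+\frac a{\alpha_k}\Big)t.$$

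Hence $t\ge\sigma_0\min(c/2,a)$, which is enough if $c\ge a/2$. Otherwise $t\ge a-c\ge a/2$. □

We turn to the local rate. Superlinear convergence is stated in [4, Theorem 3.3] by reference to [6], which treats neither scaled nor two-step updates. The proof below uses the potential function of Byrd and Nocedal [5] and the argument of Dennis and Moré [8]. It must also control the cancellation in (1.3) and the accumulated scaling. Write $e_k=x_k-x^*$.

**Theorem 3.8.** *Let Assumption 3.1(a), (b) and* (N) *hold. Suppose that $f$ is $C^2$ near $x^*$, with $\|G(x)-G(x^*)\|\le L\|x-x^*\|^\kappa$ for some $L,\kappa>0$, and that $\alpha_k=1$ whenever this step satisfies (1.2). Then $\prod_k\lambda_k>0$, the matrices $B_k$ and $B_k^{-1}$ are bounded, and $\|e_{k+2}\|/\|e_k\|\to0$.*

*If also $\gamma_k\in\{0,\gamma_k^F\}$ for all large $k$, then $\alpha_k=1$ for all large $k$ and*
$$\sum_k\frac{\|e_{k+1}\|^2}{\|e_k\|^2}<\infty.$$
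*In that case the convergence is Q-superlinear, and $\|e_k\|\le(C/k)^{k/2}\|e_0\|$ for a constant $C$ depending on the run.*

*Proof.* By Theorem 3.2(ii), $e_k\to0$ geometrically. By (3.4) and Lemma 3.5, $\|B_k\|=O(k)$. Put $Y_k=\|\gamma_ks_{k-1}\|/\|r_k\|$. Since $\|w_k\|\le M(1+2Y_k)\|r_k\|$, condition (N) gives

$$mY_k^2\le\Gamma(\|B_k\|+M+2MY_k).$$

Hence $Y_k=O(\sqrt k)$.

These estimates, as well as (1.1), (1.2), (2.1), (2.3) and (2.5), are preserved by a linear change of variables. We may therefore assume that $G(x^*)=I$. For some $q_1<1$ we then have

$$\|y_k-s_k\|=O(q_1^k)\|s_k\|,\qquad \eta_k:=\frac{\|w_k-r_k\|}{\|r_k\|}=O(\sqrt k\,q_1^k).$$

In particular $\sum\eta_k<\infty$. From now on $k$ is large.

Let $P$ be the orthogonal projection onto the span of $r_k$, and put $\mu_k=\max(1,\|B_k\|)$. The bracket in (2.1) annihilates $r_k$ and is at most $B_k$, so it is at most $\mu_k(I-P)$. The last term of (2.1) is $P+O(\eta_k)$. Hence

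$$\mu_{k+1}\le\max(1,\lambda_k\mu_k)+O(\eta_k).$$

Since $b_k\le\mu_k/(1-\eta_k)$, (2.3) gives $\lambda_k\mu_k\ge1-\eta_k$. Thus $\mu_{k+1}\le(1+O(\eta_k))\lambda_k\mu_k$. As $\mu_k\ge1$, it follows that $\prod\lambda_k>0$.

Let $\psi(B)=\operatorname{tr}B-\ln\det B$ and $Q_k=r_k^TB_kr_k/\|r_k\|^2$. By (3.4) and the determinant identity,

$$\psi(B_{k+1})\le\psi(B_k)-(T_k-Q_k)-(Q_k-1-\ln Q_k)-(n-1)\ln\lambda_k+O(\eta_k).$$

The last two terms are summable. The quantities $T_k-Q_k$ and $Q_k-1-\ln Q_k$ are nonnegative, and $\psi\ge n$. So both quantities are summable and $\psi(B_k)$ is bounded. This bounds $B_k$ and $B_k^{-1}$, and gives

$$\sum_k\frac{\|(B_k-I)r_k\|^2}{\|r_k\|^2}=\sum_k\big[Q_k(T_k-Q_k)+(Q_k-1)^2\big]<\infty. \tag{3.17}$$

Put $\zeta_k=\|(B_k-I)s_k\|/\|s_k\|$. We have $\|p_k\|=O(\|e_k\|)$. Along any set of indices on which $\zeta_k\to0$, Taylor's theorem gives

$$f(x_k+p_k)-f_k=\big(\tfrac12+o(1)\big)g_k^Tp_k,\qquad \|g(x_k+p_k)\|=O(\zeta_k+\|e_k\|^\kappa)\|p_k\|.$$

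On such a set the unit step is eventually accepted, and

$$\|e_{k+1}\|=O(\zeta_k+\|e_k\|^\kappa)\|e_k\|. \tag{3.18}$$

By (3.17), this applies to the single-step iterations. At all iterations $\|e_{k+1}\|=O(\|e_k\|)$ by (3.1). Hence $\|e_{k+2}\|/\|e_k\|\to0$.

If iteration $k-1$ is single-step, it follows that $\|s_k\|=o(\|s_{k-1}\|)$. By (2.5) and the bounds on $B_k$ and $B_k^{-1}$, along these indices

$$\delta_k\to0,\qquad \|\gamma_k^Fs_{k-1}\|=O(\|s_k\|^2/\|s_{k-1}\|)=o(\|s_k\|). \tag{3.19}$$

Finally, (2.4) gives $(B_k-I)s_k=(B_k-I)r_k+\gamma_k(y_{k-1}-s_{k-1})$. If eventually $\gamma_k\in\{0,\gamma_k^F\}$, then (3.17) and (3.19) imply $\sum\zeta_k^2<\infty$. The remaining assertions follow from (3.18) and the arithmetic–geometric mean inequality. □

By Proposition 3.7, no safeguard beyond (2.2) is needed in Theorem 3.8 when only the weights $0$ and $\gamma_k^F$ occur. The unit-spaced fallback described in [4, Sect. 2] can also be included.

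**Corollary 3.9.** *Assume the hypotheses of Theorem 3.8 except* (N)*, and let $G(x^*)$ have condition number at most $\varepsilon^{-2}$. Let $\gamma_k\in\{0,\gamma_k^F,1/3\}$. Suppose that the fallback $1/3$ is used only when $\gamma_k^F$ is undefined, fails (2.2), or has $|\delta_k|>\delta_{\max}$, where $\delta_{\max}\ge1$. Then all conclusions of Theorem 3.8 hold.*

*Proof.* By Theorem 3.2(i), $y_k=G(x^*)s_k+o(\|s_k\|)$. By the Kantorovich inequality, the cosine of the angle between $r\neq0$ and $G(x^*)r$ is at least $2\varepsilon/(1+\varepsilon^2)>\varepsilon$. So pairs with $w=G(x^*)r+o(\|r\|)$ eventually pass (2.2).

Suppose that (N) fails for every $\Gamma$. Then, along a subsequence of fallback iterations, $\|r_k\|_k^2+r_k^Tw_k=o(D_{k-1})$. The first term gives $\delta_k\to1/3$ and $\gamma_k^F\to1/15$. The second term, together with (2.2) and
$$w_k=G(x^*)r_k+o(\|r_k\|+\|s_{k-1}\|),$$
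gives $\|r_k\|=o(\|s_{k-1}\|)$. Hence $s_k-\gamma_k^Fs_{k-1}=\frac4{15}s_{k-1}+o(\|s_{k-1}\|)$. The weight $\gamma_k^F$ then passes both tests, a contradiction.

So (N) holds, and with it (3.19). By (3.19), $\gamma_k^F$ eventually passes both tests after every single-step iteration. The fallback is therefore used only finitely often. □

## 4. A Counterexample

We now show that, for convex functions, the angle test alone is not enough.

**Theorem 4.1.** *Let $0<\sigma_0<\frac12<\sigma_1<1$, $0<\varepsilon<1$ and $0<\nu_3\le1$. There are a convex $C^2$ function $f:\mathbb R^2\to\mathbb R$ with bounded level sets and a run of Algorithm 2.1 such that*

- *$\lambda_k=\max\{\nu_3,\min(1,1/b_k)\}$ for all $k$;*
- *$\gamma_k=\gamma_k^F$ and $0<\delta_k<3$ for all odd $k$;*
- *$x_k$ converges, and $\|g_k\|\ge1/2$ for all $k$.*

The case $\nu_3=1$ is the unscaled method. As in the nonconvex examples for BFGS (see Dai [7]), we first prescribe the iterates and gradients and then interpolate them. The run consists of cycles of four iterations. In each cycle, cancellation in $r_k$ creates a large eigenvalue, and cancellation in $w_k$ then creates an arbitrarily small one.

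*Proof.* **Step 1: Setting.** We prescribe the function values by

$$f_{k+1}=f_k+\tfrac12(g_k+g_{k+1})^Ts_k. \tag{4.1}$$

Then (1.2) holds whenever the slope ratio $g_{k+1}^Ts_k/g_k^Ts_k$ is sufficiently close to $0$ or to $1/4$.

Cycle $i$ consists of iterations $4i,\dots,4i+3$ and has a scale $\ell_i$, where $\ell_{i+1}=\ell_i^4$. A constant $K>4$, independent of the scales, is fixed in Step 2. After that, $\ell_0$ is taken sufficiently small. We start with $\|g_0\|=1$. The gradient will change by $O(\ell_i^2)$ in cycle $i$, so all gradient norms stay in $[1/2,2]$.

Within one cycle, write $\ell=\ell_i$ and number the iterates $0,\dots,4$. Write $[z]=zz^T$. Divide the function values, gradients and matrices by $\|g_0\|$, which does not affect the algorithm. Choose orthonormal coordinates in which $g_0=(0,1)$ and $p_0$ is a positive multiple of $(1,-A)$, with $A>0$. Then, for some $\beta>0$,

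$$B_0=\beta[(A,1)]+T[(0,1)],\qquad T=1/g_0^TB_0^{-1}g_0. \tag{4.2}$$

Call a one-parameter family of starting states *flat at scale $\ell$* if, as its parameter tends to zero, $A\to0$, $T$ stays bounded, and $\beta$ tends to a limit in $(0,\ell)$. For the first cycle, take $\beta=\ell_0/2$, $T=1$ and $A\to0$.

We show that any member of a flat family with a sufficiently small parameter can be continued for four iterations, and that the possible final states contain a family flat at scale $\ell^4$. The run is then defined by induction.

**Step 2: One cycle.** Until a member is fixed below, limits are taken along the incoming family, with $\ell$ fixed.

*Iteration 0.* Put $\omega=\sqrt{\beta\ell A}$ and

$$A_1=A+\frac A\omega=\frac{(1+\omega)\omega}{\beta\ell}.$$

Both tend to zero. Take

$$s_0=\ell(1,-A),\qquad g_1=(1+\omega)(A,1).$$

The slope ratio is $0$. We have $y_0=\omega(A_1,1)$ and $d_0=D_0=\ell A=\omega^2/\beta$. Also $b_0=T\ell A\to0$, so $\lambda_0=1$ and

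$$B_1=\beta[(A,1)]+\beta[(A_1,1)].$$

*Iteration 1.* Take $s_1=\ell(1,-A_1)$. Since $B_1s_1=-\omega(A,1)$, this is a positive multiple of $p_1$. We have $s_1^Ty_0=0$ and $\|s_1\|_1^2=\ell A=D_0$. Therefore

$$\gamma_1^F=1,\qquad \delta_1=1+\sqrt2,\qquad r_1=(0,-\omega/\beta).$$

Take

$$g_2=\Big(1+2\omega-\frac{\omega}{\beta\ell^3}\Big)(A_1,1).$$

The slope ratio is again $0$, and $d_1=D_1=(1+\omega)\omega/\beta$. Moreover,

$$w_1=g_2-2g_1+g_0=\frac{\omega}{\beta\ell^3}\big(\ell^2+o(1),\,-1\big).$$

The cosine of the angle between $r_1$ and $w_1$ tends to $(1+\ell^4)^{-1/2}$, so (2.2) holds for small $\ell$. Since $B_1\to2(\lim\beta)[(0,1)]$, we have $b_1=2\beta\ell^3<1$ and $\lambda_1=1$, and the bracket in (2.1) tends to zero. Hence

$$B_2\to\ell^{-3}[(\ell^2,-1)],\qquad g_2\to(0,1).$$

*Iteration 2.* The null vector $(1,\ell^2)$ of the limit of $B_2$ is not orthogonal to $(0,1)$. So $g_2^TB_2^{-1}g_2\to\infty$, and the direction of $p_2$ tends to that of $-(1,\ell^2)$. Choose the step length and the next gradient so that

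$$s_2\to-K(\ell,\ell^3),\qquad y_2=(-\tfrac34\ell^2,0).$$

The slope ratio tends to $1/4$. Both $\|s_2\|_2^2=d_2^2/g_2^TB_2^{-1}g_2$ and the subtracted matrix $[g_2]/g_2^TB_2^{-1}g_2$ tend to zero. Thus $\lambda_2=1$ and

$$B_3\to\ell^{-3}[(\ell^2,-1)]+\frac{3\ell}{4K}[(1,0)].$$

*Iteration 3.* For a step length $\alpha$, let $\gamma(\alpha)$ be the weight (2.5), and put

$$r(\alpha)=\alpha p_3-\gamma(\alpha)s_2,\qquad \bar g(\alpha)=g_3+\gamma(\alpha)y_2,\qquad \chi(\alpha)=\bar g(\alpha)^Tr(\alpha).$$

The choice $g_4=\bar g(\alpha)$ would make $w_3$ vanish. We first find a simple zero of $\chi$.

Use coordinates $(Z,S)$ defined by $x-x_2=K(-\ell Z,\ \ell^3(S-Z))$, and measure $f-f_2$ in units of $K\ell^3$. The limiting data become

$$s_2=(1,0),\quad g_2=(-1,1),\quad y_2=(\tfrac34,0),\quad g_3=(-\tfrac14,1),\quad B_3=\operatorname{diag}(\tfrac34,K).$$

With $\theta=\alpha/3$, they give

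$$s_3=\theta\Big(1,-\frac3K\Big),\qquad \gamma=\Big(1+\frac{12}K\Big)\frac{\theta^2}{1+2\theta},\qquad \chi=\frac{(3\gamma-1)(\theta-\gamma)}4-\frac{3\theta}K.$$

At $1/K=0$ and $\theta=1$ we have $\chi=0$ and $\partial\chi/\partial\theta=2/9$. At the same point, $\gamma=1/3$, $\delta_3=1$, $r\ne0$ and $\bar g^Ts_3/g_3^Ts_3=0$.

By the implicit function theorem, we can fix $K>4$ so that $\chi$ has a simple zero near $\theta=1$ with the following properties: $\gamma>0$, $0<\delta_3<3$, $r\ne0$, and (1.2) holds strictly for $g_4=\bar g$. The function $\chi$ is rational in $\alpha$ and the data. So it has such a zero $\alpha^*$ for every member of the incoming family with a sufficiently small parameter.

Fix such a member, with its parameter also small enough for Step 3, and return to orthonormal coordinates. For fixed $\zeta>0$ and a new parameter $\mu\downarrow0$, choose $\alpha_3\to\alpha^*$ and $g_4$ by

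$$\chi(\alpha_3)=\zeta\sqrt\mu-\mu,\qquad g_4=\bar g(\alpha_3)+\mu\frac{r_3}{\|r_3\|^2},\qquad r_3=r(\alpha_3).$$

For small $\mu$, (1.2) holds and $0<\delta_3<3$. The vector $w_3=\mu r_3/\|r_3\|^2$ passes (2.2), and $g_4^Tr_3=\zeta\sqrt\mu$. Also $b_3\to\infty$, so $\lambda_3=\nu_3$.

Let $\Pi$ be the orthogonal projection onto the line $r_3^\perp$. The inverse form of (2.1) is

$$B_4^{-1}=\nu_3^{-1}\Pi B_3^{-1}\Pi+[r_3]/\mu=h\Pi+[r_3]/\mu,$$

where $h\to h^*>0$. With $g^*=\bar g(\alpha^*)$, it follows that

$$g_4^TB_4^{-1}g_4\to h^*\|g^*\|^2+\zeta^2,\qquad \|B_4^{-1}g_4\|\to\infty,\qquad \operatorname{tr}B_4\to1/h^*.$$

For the new state, therefore, $A\to0$ and $T$ is bounded. Taking traces in (4.2) shows that its $\beta$ tends to

$$\frac1{\|g^*\|}\Big(\frac1{h^*}-\frac1{h^*+\zeta^2/\|g^*\|^2}\Big).$$

This lies in $(0,\ell^4)$ for small $\zeta$. The outgoing family is thus flat at scale $\ell^4$.

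Over the cycle, the changes in $x$, $g$ and $f$ are respectively

$$O(\ell),\qquad O(\ell^2),\qquad O(\ell^3), \tag{4.3}$$

with constants depending only on $K$. In particular, $x_k$, $g_k$ and $f_k$ converge.

**Step 3: Convexity of the data.** Put $L_l(x)=f_l+g_l^T(x-x_l)$ and $E_{jl}=f_j-L_l(x_j)$. By (4.1),

$$E_{01}=E_{10}=\tfrac12d_0,\qquad E_{12}=E_{21}=\tfrac12d_1,$$
$$E_{20}=\tfrac12(d_0+d_1),\qquad E_{02}=\tfrac12(d_0+d_1)+g_2^Ts_0,$$

and $g_2^Ts_0>0$. Along the incoming family, $d_1\to0$, $d_0=o(d_1)$, and $\|g_2-g_j\|^2=O(\omega^2)=o(d_1)$ for $j=0,1$. Also $\|y_0\|^2=\beta(1+A_1^2)d_0$. We may therefore assume that

$$\|g_1-g_0\|^2\le2\ell d_0,\qquad \|g_2-g_j\|^2\le\ell d_1\quad(j=0,1). \tag{4.4}$$

In the limiting $(Z,S)$ configuration, $L_0$, $L_1$ and $L_2$ coincide, and (4.1) gives

$$L_3-L_2=\tfrac34\big(Z-\tfrac12\big),\qquad L_4-L_3=\tfrac34\gamma\big(Z-1-\tfrac\theta2\big).$$

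The five iterates have $Z=2/K,\ 1/K,\ 0,\ 1,\ 1+\theta$. Since $K>4$, the limit of $E_{jl}$ is positive whenever $j$ and $l$ belong to different groups among $\{0,1,2\}$, $\{3\}$ and $\{4\}$.

Now undo the normalization by $\|g_0\|$, which changes constants by at most a factor of two. If the incoming and outgoing parameters are small, the gaps between groups are at least $2c\ell^3$, where $c>0$ depends only on $K$. By (4.3), all later data differ from $(x_4,g_4,f_4)$ by $O(\ell^4)$. Hence, for small $\ell_0$,

$$E_{jl}\ge c\ell^3\quad\text{for $j,l$ in different groups among }\{0,1,2\},\ \{3\},\ \{4,5,\dots\}. \tag{4.5}$$

We may also assume that $d_0\le d_1\le c\ell^3$.

**Step 4: The function.** Fix a smooth, even, convex function $\phi$ with $\phi(t)=|t|$ for $|t|\ge1$. Define the smoothed maximum

$$U\vee_\tau V=\tfrac12(U+V)+\tfrac\tau2\,\phi\big((U-V)/\tau\big).$$

It lies between $\max(U,V)$ and $\max(U,V)+\tau/2$. Where $|U-V|\ge\tau$, it has the value and gradient of the larger function. If $U$ and $V$ are smooth and convex, then so is $U\vee_\tau V$, and its gradient is a convex combination of theirs. Its Hessian is a convex combination of their Hessians plus a term of norm $O(\|\nabla U-\nabla V\|^2/\tau)$.

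For cycle $i$, in its local numbering, put $\tau_i=c\ell_i^3/4$ and

$$P_i=\big((L_0\vee_{d_0/2}L_1)\vee_{d_1/4}L_2\big)\vee_{\tau_i}L_3.$$

Define $F_{I,I}=P_I$, and $F_{i,I}=P_i\vee_{\tau_i}F_{i+1,I}$ for $i<I$.

At the four operations belonging to cycle $i$, Step 3 gives gaps of at least
$$d_0/2,\qquad d_1/2,\qquad c\ell_i^3,\qquad c\ell_i^3.$$
The operands exceed the maxima of their affine pieces by at most
$$0,\qquad d_1/4,\qquad c\ell_i^3/2,\qquad c\ell_i^3/2.$$
In each case the difference is at least the width of the operation. Hence $F_{0,I}$ has the prescribed values and gradients at all iterates of cycles $0,\dots,I$.

By (4.3) and (4.4), each operation in cycle $i$ adds $O(\ell_i)$ to the bound on the Hessian. For the last two operations this is because $\ell_i^4/\tau_i=O(\ell_i)$. Consequently

$$\|\nabla^2F_{i,I}\|=O\Big(\sum_{l\ge i}\ell_l\Big)=O(\ell_i),$$

uniformly on $\mathbb R^2$ and in $I$.

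The affine functions $L_k$ converge. So $F_{I,I'}-F_{I,I}\to0$ locally uniformly as $I'\ge I\to\infty$. Since $\vee_\tau$ is 1-Lipschitz in each argument, $F_i=\lim_IF_{i,I}$ exists. The Hessian bound shows that the gradients converge too, and that $\nabla F_i$ has Lipschitz constant $O(\ell_i)$. The function $F_0$ is convex and interpolates all the data.

For each $i$ we can write $F_0(x)=\Psi_i(x,F_i(x))$, where $\Psi_i$ is smooth and its derivative in the last variable lies in $[0,1]$. By the chain rule, the weak Hessian of $F_0$ differs from a continuous function by $O(\ell_i)$ almost everywhere. Letting $i\to\infty$ shows that it has a continuous representative. Thus $F_0$ is $C^2$.

Finally, take $R>\sup_k\|x_k\|$ and set

$$f(x)=F_0(x)+\big(\max\{0,\|x\|^2-R^2\}\big)^3.$$

This function is convex and $C^2$, has bounded level sets, and has the prescribed values and gradients at every $x_k$. □

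## 5. Conclusion

For the alternating scaled two-step BFGS method with the angle test, on smooth convex functions with a bounded level set, either uniform convexity or the safeguard (S) ensures convergence to the minimum value. When both are absent the method can fail, already in two variables. Under uniform convexity the Ford–Moghrabi weights need no further safeguard for linear convergence. With a Hölder condition on the Hessian and unit trial steps, they give Q-superlinear convergence.

The constants are not optimized. The factor $q$ in Theorem 3.2(ii) comes from a compactness argument, and the constant in part (iii) is exponential in $n$. They do not improve the constants known for ordinary BFGS [9, 13]. No rate is claimed for arbitrary weights without (N). Theorem 4.1 uses scaling factors bounded away from zero, as assumed in [4]; it leaves open the convex case with the untruncated factor $\min(1,1/b_k)$ and no safeguard. Consecutive two-step iterations are not covered.
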